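# Near/Far-Field Channel Estimation for Linear ELAAs Without Path Separation: Pilot Overhead Nearly Linear in the Numbers of Paths and Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract**—Extremely large-scale antenna arrays (ELAAs) place many scatterers in the near field, where one path spreads over many angular bins. The block-sparse analysis of Wang, Fang, Duan and Li accordingly asks for about $\sqrt N$ pilots per path with $N$ antennas. We show that a polynomial-time estimator can replace this dependence on $N$ by a polylogarithmic one.

Consider a narrowband half-wavelength uniform linear array and $L$ exact spherical waves whose sources are at least two apertures away. Let $X\le L(L-1)$ count the *crossings*, at which one source passes behind another as the viewpoint moves along the slightly extended aperture. For large $N$, we prove that $O\big((L+X\ln^2N)\ln^3(N/\epsilon)\big)$ random pilots suffice, with high probability, simultaneously for all such channels and all noise vectors. The error is a constant multiple of the normalized noise norm plus $\epsilon$ times the $\ell_1$ norm of the gains. Paths may be off the grid, arbitrarily close, and nearly cancelling. For $\epsilon=1/N$ and $X=O(L)$, the pilot count is optimal up to logarithmic factors. The key step is a block-sparse representation of the estimation error in a dictionary that contains filtered copies of the current estimate.

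## I. Introduction

Millimeter wave and terahertz systems use extremely large-scale antenna arrays (ELAAs) to overcome path loss. Different parts of such an array see a scatterer under different angles. A near-field path therefore occupies a whole run of angular bins, although it has only one more parameter than a far-field path. The basic question for channel acquisition is whether this spreading must be paid for in pilots.

For far-field channels, efficient estimation with few pilots is well understood even when paths are arbitrarily close. A sum of $L$ plane waves can be recovered from $O(L\ln^2N)$ Gaussian measurements by Hankel matrix reconstruction [1]. It can also be interpolated from noisy samples without a frequency gap [2]. These methods use the shift invariance of plane waves, which spherical waves lack.

For near-field channels, Cui and Dai [3] introduced a dictionary sampled in angle and distance. It gives sparse representations, but its atoms are correlated. Wang, Fang, Duan and Li [4], whose work is our starting point, used a chirped unitary matrix instead. They showed that a path beyond the Fresnel distance fills a block of $O(\sqrt N)$ significant coefficients, and derived a pilot count of that order. More recent estimators use lifted atomic norms [5], [6] or the chirp and polynomial structure of the wavefront [7], [8]. We are not aware of an earlier polynomial-time guarantee for unseparated near-field paths with arbitrary gains that is nearly linear in $L$ and polylogarithmic in both $N$ and the accuracy.

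General results on coherent dictionaries do not give such a guarantee. Exhaustive search takes time $N^{\Theta(L)}$. The dictionary-independent error bound for $\ell_1$ minimization decays only as the inverse square root of the number of pilots [9, Sec. 7]. Signal-space pursuit [10] assumes access to near-optimal sparse projections, and sparse approximation is hard in general [11]. Efficient algorithms are known for random supports [12], but the positions of scatterers need not be random.

In this paper, we bound the pilot overhead by a geometric property of the scene. The setting is a half-wavelength uniform linear array (ULA) with $L$ sources at least two apertures away. Let $X$ be the number of crossings, which occur when two sources exchange their angular order along the aperture (Definition 1). We give a polynomial-time estimator that uses

$$T=O\big((L+X\ln^2N)\ln^3(N/\epsilon)\big)$$

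random pilots. Its error is of the order of the noise plus $\epsilon$ times the $\ell_1$ norm of the gains. If no source passes behind another, the overhead is nearly linear in $L$, whatever the profile of distances. For an arbitrary scene it is at most quadratic in $L$, up to logarithms. We do not know whether the term in $X$ can be removed. The results are asymptotic, and the exponent of the running time is large.

The main idea is as follows. A filter $\boldsymbol A$ that passes only an empty angular sector nearly annihilates the channel $\boldsymbol h$. For any estimate $\boldsymbol x$, the component $\boldsymbol A(\boldsymbol h-\boldsymbol x)$ of the unknown error is then essentially the known vector $-\boldsymbol A\boldsymbol x$. Once such vectors are added to the dictionary, the error remains block sparse, whatever mistakes earlier iterations have made.

Several ingredients have precedents. Annihilating filters are classical [13], and test functions that depend on the current estimate appear in multicalibration [14]. Chirps on dyadic intervals were used in [15]. Our treatment of edge effects uses the expansion behind the fast multipole method [16], and parallels the low-rank corrections for plane waves in [17]. The convergence argument follows the usual analysis of greedy approximation [18].

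Section II describes the model. Section III constructs the representation. Section IV gives the estimator and its pilot overhead, and Section V concludes. The main proofs are in the appendices. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line, $N$ exceeds an absolute constant, and $\|\cdot\|$ is the Euclidean or spectral norm.

## II. System Model and Problem Formulation

### A. System Model

We use the narrowband downlink model of [4]. After $T$ pilots, a single-antenna user holds

$$\boldsymbol y=\boldsymbol F\boldsymbol h+\boldsymbol n. \tag{1}$$

Here $\boldsymbol h\in\mathbb C^N$ is the channel. The entries of the known matrix $\boldsymbol F\in\mathbb C^{T\times N}$ are i.i.d., either $\mathcal{CN}(0,1/N)$ or uniform on $\{\pm1/\sqrt N\}$. The noise $\boldsymbol n$ is arbitrary.

### B. Channel Model

The antennas are indexed by $n=0,\dots,N-1$ and have spacing $d=\lambda/2$. The aperture is $D=(N-1)d$, and the Rayleigh distance is $R=2D^2/\lambda$.

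Consider a source at angle $\theta\in[-\pi/2,\pi/2]$ and distance $r$ from antenna $0$. Put $\kappa=d/r$ and

$$\rho(z)=\sqrt{1-2\kappa z\sin\theta+\kappa^2z^2},\qquad \varphi(z)=\pi\int_0^z\frac{\sin\theta-\kappa \xi}{\rho(\xi)}\,d\xi. \tag{2}$$

The distance to antenna $n$ is $r^{(n)}=r\rho(n)$, and $\varphi(n)=-\frac{2\pi}{\lambda}(r^{(n)}-r)$. The channel is

$$\boldsymbol h=\sum_{l=1}^Lg_l\,\boldsymbol a(\theta_l,r_l),\qquad [\boldsymbol a(\theta_l,r_l)]_n=\frac{1}{\sqrt N}e^{j\varphi_l(n)}. \tag{3}$$

The gains $\boldsymbol g=(g_l)$ are arbitrary complex numbers. We make no Fresnel approximation and use one assumption.

- **A1.** Every path satisfies $2D\le r_l\le\infty$.

This is weaker than the assumption of [4] that $r_l$ exceeds the Fresnel distance $F_r\approx0.44\sqrt{N-1}\,D$.

A function (2) with $r\ge 2D$ is called an *admissible phase*. The angles $\theta=\pm\pi/2$ give the admissible phases $\pm\pi z$. On the disc $|z|\le3N/2$ we have $|\kappa z|\le4/5$, and $\rho^2$ is a product of two factors $1-\omega\kappa z$ with $|\omega|=1$. Hence $\rho$ and $\varphi$ are analytic there, and

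$$1/5\le|\rho(z)|\le9/5. \tag{4}$$

For real $t$, the number $\varphi'(t)/\pi\in[-1,1]$ is the sine of the angle under which the source is seen from position $t$ on the array axis. Let $\Omega=[-N/10,\;N-1+N/10]$ be the extended aperture.

**Definition 1.** Paths $l$ and $k$ *cross at* $t\in\Omega$ if $\varphi_l'-\varphi_k'$ changes sign at $t$ and $\min(r_l,r_k)<R$. The *number of crossings* is the number of pairs $(l,t)$ such that path $l$ crosses some other path at $t$.

At a crossing, both sources lie on one ray from $t$. Two paths thus cross at most once, so there are at most $L(L-1)$ crossings. There are none when all sources lie on a surface that is entirely visible from every point of $\Omega$.

We write $\mathcal H(L,X)$ for the set of channels (3) that satisfy A1 and have at most $L$ paths and at most $X$ crossings. We assume $1\le L\le N$ and $0\le X\le L^2$.

## III. Block-Sparse Representation of the Estimation Error

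### A. Ordering of Spherical Wavefronts

Locally, the difference between two viewing directions behaves like an affine function.

**Proposition 1.** There is an absolute constant $\delta\in(0,1/10]$ with the following property. For admissible $\varphi_1,\varphi_2$ and $t_0\in[0,N-1]$,

$$\varphi_1'(z)-\varphi_2'(z)=\Lambda(z)\,w(z)\qquad\text{for } |z-t_0|\le\delta N, \tag{5}$$

where $\Lambda$ is affine with real coefficients and $|w-1|\le1/4$.

*Proof:* See Appendix A.

Split $\{0,\dots,N-1\}$ repeatedly into two intervals whose sizes differ by at most one, until singletons remain. The intervals at the first depth where all sizes are at most $\delta N/14$ are the *roots*. There are $O(1)$ roots. The roots and their descendants are the *subarrays*.

Let $c_I$ be the midpoint of a subarray $I$, and let $\mathbb D_I=\{z:|z-c_I|\le3|I|\}$. For admissible phases, write

$$\varphi_1\preceq_I\varphi_2\quad\text{if}\quad \operatorname{Re}(\varphi_2'-\varphi_1')\ge0\ \text{ on }\mathbb D_I .$$

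**Proposition 2.** Let $I$ be a subarray of the root $I_0$.

(a) The relation $\preceq_I$ is a partial order, and it implies $\preceq_{I'}$ for each half $I'$ of $I$.

(b) If $\varphi_1,\varphi_2$ are incomparable on $I$, then the function $\Lambda$ in (5), with $t_0=c_{I_0}$, has a simple zero within distance $6|I|$ of $c_I$.

(c) Every admissible $\varphi$ satisfies $-\pi z\preceq_I\varphi\preceq_I\pi z$.

*Proof:* See Appendix A.

Let $\mathcal G$ be the set of admissible phases with $\theta\in\frac{\pi}{2N^2}\mathbb Z$ and $\kappa\in N^{-3}\mathbb Z$. It contains $\pm\pi z$ and has $O(N^4)$ elements. By (4), $\varphi'$ has bounded partial derivatives with respect to $\sin\theta$ and $\kappa z$. Every admissible $\varphi$ therefore has a neighbor $\tilde\varphi\in\mathcal G$ with

$$|\varphi'(z)-\tilde\varphi'(z)|\le C_0/N^2\qquad\text{for }|z|\le3N/2, \tag{6}$$

where $C_0$ is a fixed absolute constant.

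### B. Sector Filters and Blocks

A *cell* is a triple $\Delta=(I,\chi_-,\chi_+)$, where $I$ is a subarray and $\chi_\pm\in\mathcal G$. There are $O(N^9)$ cells. The filter of $\Delta$ is the $N\times N$ matrix that vanishes outside $I\times I$ and has entries

$$\boldsymbol A_\Delta(n,m)=\frac{e^{j(\chi_+(n)-\chi_+(m))}-e^{j(\chi_-(n)-\chi_-(m))}}{2\pi j\,(n-m)},\qquad n,m\in I. \tag{7}$$

On the diagonal we use the limit $(\chi_+'(n)-\chi_-'(n))/2\pi$. Informally, $\boldsymbol A_\Delta$ passes the directions between $\chi_-'(n)$ and $\chi_+'(n)$ at antenna $n$.

Let $\boldsymbol O_\Delta$ keep only those entries of $\boldsymbol A_\Delta$ for which $n$ and $m$ lie in different halves of $I$. Set $\boldsymbol O_\Delta=\boldsymbol 0$ when $|I|=1$.

The filters of an ordered family of sectors are almost orthogonal, however many sectors there are and however thin they are.

**Proposition 3.** Let $-\pi z=\chi_0\preceq_I\dots\preceq_I\chi_M=\pi z$ be phases in $\mathcal G$, and let $\Delta_i=(I,\chi_{i-1},\chi_i)$. Then $\sum_i\boldsymbol A_{\Delta_i}$ is the identity on $I$. For every vector $\boldsymbol e$, with restriction $\boldsymbol e_I$ to $I$,

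$$\sum_i\|\boldsymbol A_{\Delta_i}\boldsymbol e\|^2\le6\|\boldsymbol e_I\|^2,\qquad \sum_i\|\boldsymbol O_{\Delta_i}\boldsymbol e\|^2\le6\|\boldsymbol e_I\|^2 .$$

*Proof:* See Appendix B.

A path outside a sector still leaks through its filter, because the subarray has sharp ends. We now describe a small subspace that contains this leakage.

Fix an integer $p\ge1$. If $|I|=1$, let $W_\Delta$ be the space of vectors supported on $I$. Otherwise, consider each half of $I$ separately. Group its antennas by the nearer end of that half, with ties going to the left, and by the value $\lfloor\log_2(1+\text{distance to that end})\rfloor$. This cuts $I$ into $O(\ln N)$ intervals $Q$. Define

$$W_\Delta=\operatorname{span}\big\{\mathbf 1_Q(n)\,n^i\,e^{j\chi_\pm(n)}:\ \text{all }Q,\ 0\le i<p\big\}.$$

**Proposition 4.** Let $\Delta=(I,\chi_-,\chi_+)$ be a cell with $\chi_-\preceq_I\chi_+$.

(a) Let $\chi$ be admissible, with $\chi\preceq_I\chi_-$ or $\chi_+\preceq_I\chi$. Let $u$ be analytic on $\mathbb D_I$ with $|u|\le U$. If $\boldsymbol f$ has entries $u(n)e^{j\chi(n)}$ on $I$, then
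$$\operatorname{dist}(\boldsymbol A_\Delta\boldsymbol f,W_\Delta)\le CUN^{3/2}2^{-p}.$$

(b) For every $\boldsymbol e$, $\operatorname{dist}(\boldsymbol O_\Delta\boldsymbol e,W_\Delta)\le CN2^{-p}\|\boldsymbol e\|$.

*Proof:* See Appendix C.

Part (a) needs no guard band between the path and the sector. This is why no separation condition appears below.

### C. Block Sparsity of the Error

For an estimate $\boldsymbol x\in\mathbb C^N$, define the *block*

$$V_\Delta(\boldsymbol x)=W_\Delta+\operatorname{span}\{\boldsymbol A_\Delta\boldsymbol x\}.$$

The receiver can compute every block. All blocks have dimension at most $b=\lceil Cp\ln N\rceil$.

**Theorem 1.** Let $0<\epsilon_1<1$ and $p\ge C\ln(N/\epsilon_1)$, and put

$$s=C\,(L+X\ln^2N). \tag{8}$$

For every $\boldsymbol h\in\mathcal H(L,X)$ there is a set $\mathcal C$ of $O(L+X\ln N)$ cells, depending only on the source positions, with the following property. For every $\boldsymbol x\in\mathbb C^N$, with $\boldsymbol e=\boldsymbol h-\boldsymbol x$, there are $\boldsymbol v_\Delta\in V_\Delta(\boldsymbol x)$ such that

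$$\Big\|\boldsymbol e-\sum_{\Delta\in\mathcal C}\boldsymbol v_\Delta\Big\|\le\epsilon_1\big(\|\boldsymbol g\|_1+\|\boldsymbol e\|\big),\qquad \sum_{\Delta\in\mathcal C}\|\boldsymbol v_\Delta\|\le\sqrt s\,\|\boldsymbol e\|. \tag{9}$$

*Proof:* See Appendix D.

**Remark 1.** At $\boldsymbol x=\boldsymbol 0$, the theorem represents the channel by fixed blocks of polylogarithmic size. Their norms are controlled by $\|\boldsymbol h\|$, even when cancellation makes $\|\boldsymbol h\|$ much smaller than the gains. The same bound holds for every $\boldsymbol x$, and this is what makes a greedy method converge geometrically.

## IV. Channel Estimation and Pilot Overhead Analysis

### A. Channel Estimation

The estimator is given $L$, $X$ and an accuracy $0<\epsilon\le1/2$. Set

$$\epsilon_1=\frac{\epsilon}{20\sqrt N},\qquad p=\lceil C\ln(N/\epsilon)\rceil,\qquad J=\lceil150\,s\ln(1/\epsilon)\rceil .$$

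Put $\boldsymbol\Phi=\sqrt{N/T}\,\boldsymbol F$ and $\bar{\boldsymbol y}=\sqrt{N/T}\,\boldsymbol y$. If $\boldsymbol y=\boldsymbol 0$, output $\boldsymbol 0$. Otherwise scale the data so that $\|\bar{\boldsymbol y}\|=1$. Start from $\boldsymbol x=\boldsymbol 0$ and repeat the following steps at most $J$ times.

1. Find a cell $\Delta$ and a vector $\boldsymbol v\in V_\Delta(\boldsymbol x)$ that minimize $\|\bar{\boldsymbol y}-\boldsymbol\Phi(\boldsymbol x+\boldsymbol v)\|$.
2. Stop unless $\epsilon/(6\sqrt s)<\|\boldsymbol v\|\le2$.
3. Let $i$ be the integer with $2^{-i}<\|\boldsymbol v\|\le2^{1-i}$. Expand $\boldsymbol v$ in an orthonormal basis of $V_\Delta(\boldsymbol x)$ that depends only on $(\Delta,\boldsymbol x)$. Round the real and imaginary parts of each coefficient to the nearest multiple of $2^{-i}/(6\sqrt b)$, obtaining $\tilde{\boldsymbol v}$.
4. Replace $\boldsymbol x$ by $\boldsymbol x+\tilde{\boldsymbol v}$.

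The output $\hat{\boldsymbol h}$ is the last iterate, with the scaling undone.

Each iteration solves $O(N^9)$ least squares problems of size at most $T\times b$. The number of exact arithmetic operations is therefore bounded by a fixed polynomial in $N$, $T$ and $\ln(1/\epsilon)$. The rounding makes the set of possible iterates finite, so that one pilot matrix can serve all iterations and all channels.

### B. Recovery Guarantee

**Theorem 2.** Let $0<\epsilon\le1/2$ and

$$T\ge C\,(L+X\ln^2N)\,\ln N\,\ln(N/\epsilon)\,\ln(1/\epsilon). \tag{10}$$

With probability at least $1-e^{-cT}$ over $\boldsymbol F$, the following holds for all $\boldsymbol h\in\mathcal H(L,X)$ and all $\boldsymbol n\in\mathbb C^T$:

$$\|\hat{\boldsymbol h}-\boldsymbol h\|\le10\Big(\sqrt{N/T}\,\|\boldsymbol n\|+\epsilon\|\boldsymbol g\|_1\Big). \tag{11}$$

*Proof:* See Appendix E.

For white Gaussian noise of variance $\sigma^2$, the quantity $(N/T)\|\boldsymbol n\|^2$ concentrates around $N\sigma^2$. The signal-to-noise ratio per pilot is $\mathrm{SNR}=\|\boldsymbol h\|^2/(N\sigma^2)$. The first term of (11) thus corresponds to a normalized squared error of $O(1/\mathrm{SNR})$.

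Taking $\epsilon=1/N$ gives the following pilot counts under A1.

| Scene | Crossings | Sufficient pilots |
|---|---|---|
| No source behind another, as seen from $\Omega$ | $0$ | $O(L\ln^3N)$ |
| All sources beyond the Rayleigh distance | $0$ | $O(L\ln^3N)$ |
| All sources on one straight line | $\le L$ | $O(L\ln^5N)$ |
| Arbitrary | $\le L(L-1)$ | $O(L^2\ln^5N)$ |

The nearly linear regime is also typical in the setting of [4]. Suppose that all $r_l\ge F_r$. Then $\kappa_l=O(N^{-3/2})$, so $\varphi_l'/\pi=\sin\theta_l+O(N^{-1/2})$ on $\Omega$. Two paths can therefore cross only if $|\sin\theta_l-\sin\theta_k|\le C/\sqrt N$. If the $\sin\theta_l$ are independent with densities at most $B$, the expected number of such pairs is at most $CBL^2/\sqrt N$. For $L\le\sqrt N$, Markov's inequality gives $X\le CBL/\eta$ with probability at least $1-\eta$. This holds simultaneously for all distances beyond $F_r$ and all gains.

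Finally, linear growth in $L$ is necessary.

**Proposition 5.** Let $2L\le N$ and $\epsilon<1/(10\sqrt{2L})$. If any pilot matrix and estimator satisfy (11) on $\mathcal H(L,0)$, then $T\ge2L$.

*Proof:* Suppose $T<2L$. Then some combination of $2L$ orthonormal plane waves, with coefficient vector $\boldsymbol g\ne\boldsymbol 0$, lies in the kernel of $\boldsymbol F$. It is the difference of two channels in $\mathcal H(L,0)$ that give the same noiseless data. Applying (11) to both yields $\|\boldsymbol g\|\le10\epsilon\|\boldsymbol g\|_1\le10\epsilon\sqrt{2L}\,\|\boldsymbol g\|$, a contradiction. ∎

## V. Conclusions

For a half-wavelength ULA with sources at least two apertures away, a polynomial-time estimator attains the error bound (11) with a pilot overhead that is polylogarithmic in $N$ and $1/\epsilon$. The overhead is linear in the number of paths plus the number of crossings, and no path separation is needed. Two questions remain open: whether scenes with of order $L^2$ crossings also admit nearly linear overhead in polynomial time, and whether the search over cells can be made fast enough for practical arrays.

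## Appendix A: Proofs of Propositions 1 and 2

*Proposition 1.* For $i=1,2$ put

$$S_i=\frac{\sin\theta_i-\kappa_iz}{\rho_i}=\frac{\varphi_i'}{\pi},\qquad K_i=\frac{\cos\theta_i}{\rho_i}.$$

Then $S_i^2+K_i^2=1$ and $K_i(t_0)\ge0$. By (4) and Cauchy's estimate, for $|z-t_0|\le\delta N$,

$$S_i(z)=S_i(t_0)+O(\delta),\quad \rho_i(z)=\rho_i(t_0)(1+O(\delta)),\quad K_i(z)=K_i(t_0)(1+O(\delta)).$$

If $|S_1(t_0)-S_2(t_0)|\ge1$, then (5) holds with $\Lambda$ constant and $w=1+O(\delta)$.

Otherwise $S_1S_2\ge-1/4$ at $t_0$, so $1+S_1S_2+K_1K_2\ge3/4$ there. Multiplying out and using $S_i^2+K_i^2=1$ verifies the identity

$$S_1-S_2=\big[\rho_1\rho_2(S_1K_2-S_2K_1)\big]\cdot\frac{K_1+K_2}{\rho_1\rho_2\,(1+S_1S_2+K_1K_2)}.$$

The bracket is affine with real coefficients. The fraction equals its real value at $t_0$ times $1+O(\delta)$. Taking $\delta$ small proves (5) in both cases. ∎

*Proposition 2.* (a) Reflexivity and transitivity are clear. If the relation holds in both directions, then $\varphi_1'-\varphi_2'$ vanishes on a real interval, and hence identically. Since $\varphi_1(0)=\varphi_2(0)=0$, the phases are equal. The second claim follows from $\mathbb D_{I'}\subseteq\mathbb D_I$.

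(b) Every point within $6|I|$ of $c_I$ is within $\delta N/2$ of $c_{I_0}$, so (5) applies there. Suppose that $\Lambda$ has no simple zero within $6|I|$ of $c_I$. Then on $\mathbb D_I$ we have $\Lambda(z)=\Lambda(c_I)w_1(z)$ with $|w_1-1|\le1/2$. The product $w_1w$ has argument at most $45^\circ$ in absolute value. Hence $\operatorname{Re}(\varphi_1'-\varphi_2')$ does not change sign on $\mathbb D_I$, and the phases are comparable.

(c) On the real axis, $\pi\mp\varphi'\ge0$. A simple zero as in (b) would produce a change of sign. So $\varphi$ is comparable with $\pm\pi z$, and the values on the real axis determine the direction. ∎

## Appendix B: Proof of Proposition 3

Write $\boldsymbol A_i=\boldsymbol A_{\Delta_i}$, and regard all matrices as indexed by $I$. By (7), $\sum_i\boldsymbol A_i$ telescopes to the filter of $(I,-\pi z,\pi z)$, which is the identity.

Let $\Psi_i=\chi_i-\chi_{i-1}$. Let $\boldsymbol u_{i,\tau}$ have entries $e^{j(\chi_{i-1}(n)+\tau\Psi_i(n))}$. Then

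$$\boldsymbol A_i(n,m)=\frac{\Psi_i(n)-\Psi_i(m)}{2\pi(n-m)}\int_0^1\boldsymbol u_{i,\tau}(n)\,\overline{\boldsymbol u_{i,\tau}(m)}\,d\tau. \tag{12}$$

Carathéodory's inequality [19, Ch. 2] states that if $\sum_kf_kz^k$ is analytic with nonnegative real part in the unit disc, then $|f_k|\le2\operatorname{Re}f_0$ for $k\ge1$. Apply it to $\Psi_i'$ on $\mathbb D_I$. This gives

$$\Psi_i'(z)=\alpha_i\Big(1+\sum_{k\ge1}\gamma_{ik}(z-c_I)^k\Big),$$

with $\alpha_i\ge0$, real $\gamma_{ik}$, and $|\gamma_{ik}|\le2(3|I|)^{-k}$.

Define

$$\boldsymbol G_i=\frac{\alpha_i}{2\pi}\int_0^1\boldsymbol u_{i,\tau}\boldsymbol u_{i,\tau}^H\,d\tau,\qquad \boldsymbol G=\sum_i\boldsymbol G_i,\qquad \boldsymbol Y=\operatorname{diag}(n-c_I).$$

Expanding the divided difference in (12) gives

$$\boldsymbol A_i=\boldsymbol G_i+\sum_{k\ge1}\frac{\gamma_{ik}}{k+1}\sum_{a=0}^k\boldsymbol Y^a\boldsymbol G_i\boldsymbol Y^{k-a}.$$

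Each $\boldsymbol G_i$ is positive semidefinite. Hence $\|\sum_i\beta_i\boldsymbol G_i\|\le\max_i|\beta_i|\,\|\boldsymbol G\|$ for real $\beta_i$. Since $\|\boldsymbol Y\|\le|I|/2$, for all signs $\sigma_i$ we obtain

$$\Big\|\sum_i\sigma_i(\boldsymbol A_i-\boldsymbol G_i)\Big\|\le\sum_{k\ge1}2\cdot6^{-k}\,\|\boldsymbol G\|=\tfrac25\|\boldsymbol G\|.$$

Taking all $\sigma_i=1$ gives $\|\boldsymbol G\|\le1+\frac25\|\boldsymbol G\|$, so $\|\boldsymbol G\|\le5/3$. For arbitrary signs it follows that $\|\sum_i\sigma_i\boldsymbol A_i\|\le7/3$. Averaging over independent uniform signs gives

$$\sum_i\|\boldsymbol A_i\boldsymbol e\|^2=\mathbb E\Big\|\sum_i\sigma_i\boldsymbol A_i\boldsymbol e\Big\|^2\le\tfrac{49}{9}\|\boldsymbol e_I\|^2\le6\|\boldsymbol e_I\|^2 .$$

Finally, for $|I|>1$ let $\boldsymbol\Sigma$ be diagonal, equal to $1$ on one half of $I$ and $-1$ on the other. Then $\boldsymbol O_{\Delta_i}=\frac12(\boldsymbol A_i-\boldsymbol\Sigma\boldsymbol A_i\boldsymbol\Sigma)$. The second bound follows from the first, applied to $\boldsymbol e$ and $\boldsymbol\Sigma\boldsymbol e$. ∎

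## Appendix C: Proof of Proposition 4

Both claims are trivial when $|I|=1$. For $I=\{n_0,\dots,n_1\}$, define the open rectangle

$$\mathcal R_I=\{z:\ n_0-\tfrac12<\operatorname{Re}z<n_1+\tfrac12,\ |\operatorname{Im}z|<|I|\}.$$

*1) The Cauchy kernel.* Let $I'$ be a half of $I$. Let $Q\subseteq I'$ be one of the intervals that define $W_\Delta$, with midpoint $c_Q$. For some $i\ge0$, the diameter of $Q$ is at most $2^i-1$, and its distance from both ends of $I'$ is at least $2^i-1$.

For $n\in Q$ and $z\notin\mathcal R_{I'}$, it follows that $|n-c_Q|\le\frac12|z-c_Q|$ and $|z-n|\ge\frac12$. Therefore

$$\Big|\frac1{z-n}-\sum_{k<p}\frac{(n-c_Q)^k}{(z-c_Q)^{k+1}}\Big|=\frac{|n-c_Q|^p}{|z-c_Q|^p\,|z-n|}\le2^{1-p}. \tag{13}$$

*2) Part (b).* Apply (13) with $z=m$ in the other half of $I$. By (7), each column of $\boldsymbol O_\Delta$ is within $C\sqrt N\,2^{-p}$ of $W_\Delta$. The claim follows from $\|\boldsymbol e\|_1\le\sqrt N\|\boldsymbol e\|$.

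*3) Part (a).* If $\chi\preceq_I\chi_-$, replace $\chi$ by $\chi+2\pi z$. This leaves $\boldsymbol f$ unchanged. In either case, the hypothesis and Proposition 2(c) show that $\psi_\pm=\chi-\chi_\pm$ satisfy

$$0\le\operatorname{Re}\psi_\pm'\le2\pi\quad\text{on }\mathbb D_I .$$

For $z=t+j\eta$ we have $\operatorname{Im}\psi_\pm(z)=\int_0^\eta\operatorname{Re}\psi_\pm'(t+j\tau)\,d\tau$. Hence

$$|e^{j\psi_\pm(z)}|\le\max(1,e^{-2\pi\eta}).$$

Let $\Gamma=\partial\mathcal R_I$, which lies inside $\mathbb D_I$. On its vertical sides $t$ is a half-integer, and on its horizontal sides $|\eta|\ge1$. Thus

$$|e^{2\pi jz}-1|\ge\tfrac12\max(1,e^{-2\pi\eta})\quad\text{on }\Gamma.$$

Consequently the functions $E_\pm(z)=u(z)e^{j\psi_\pm(z)}/(e^{2\pi jz}-1)$ satisfy $|E_\pm|\le2U$ on $\Gamma$.

For fixed $n\in I$, the right side of (7) is analytic in $m$, because its singularity at $m=n$ is removable. The function $1/(e^{2\pi jz}-1)$ has residue $1/(2\pi j)$ at each integer. The residue theorem gives

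$$(\boldsymbol A_\Delta\boldsymbol f)(n)=\frac{e^{j\chi_+(n)}}{2\pi j}\oint_\Gamma\frac{E_+(z)}{n-z}\,dz-\frac{e^{j\chi_-(n)}}{2\pi j}\oint_\Gamma\frac{E_-(z)}{n-z}\,dz .$$

The contour has length $6|I|$ and avoids $\mathcal R_{I'}$ for both halves $I'$. By (13), on each $Q$ both integrals are within $CUN2^{-p}$ of polynomials in $n$ of degree less than $p$. Summing the squared errors over $n$ proves (a). ∎

## Appendix D: Proof of Theorem 1

Steps 1–3 are carried out separately on each root $I_0$. Let $\mathbb D_0$ be the disc of radius $\delta N$ about $c_{I_0}$, and let $\|\cdot\|_\infty$ be the supremum norm on it.

*1) Representative phases.* Let $C_1\ge2C_0$ be a large absolute constant. Keep a maximal set of paths such that any two satisfy

$$\|\varphi_l'-\varphi_k'\|_\infty>C_1/N .$$

Let $\mathcal P\subseteq\mathcal G$ consist of $\pm\pi z$ and the neighbors $\tilde\varphi_l$ of the kept paths.

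By maximality and (6), every path $l$ has some $\chi\in\mathcal P$ with $\|\varphi_l'-\chi'\|_\infty\le2C_1/N$. Since $\varphi_l-\chi$ is real on the real axis,

$$e^{j\varphi_l}=u\,e^{j\chi},\qquad u\text{ analytic and }|u|\le C\text{ on }\mathbb D_0. \tag{14}$$

*2) Incomparability forces a crossing.* Suppose that $l,k$ are kept, and that $\tilde\varphi_l,\tilde\varphi_k$ are incomparable on a subarray $I\subseteq I_0$. By Propositions 1 and 2(b),

$$\psi:=\tilde\varphi_l'-\tilde\varphi_k'=\alpha\,(z-t_1)\,w,\qquad |t_1-c_I|\le6|I|,$$

with real $\alpha$ and $t_1$. By (6) and $\delta\le1/10$,

$$\frac{C_1}{2N}\le\|\psi\|_\infty\le|\alpha|\cdot2\delta N\cdot\frac54\le\frac{|\alpha|N}{4}.$$

Thus $|\alpha|\ge2C_1/N^2$. The values $\psi(t_1\pm1)$ therefore have opposite signs and modulus at least $3C_1/(2N^2)>2C_0/N^2$. By (6), $\varphi_l'-\varphi_k'$ changes sign at some $t$ with $|t-t_1|<1$. This point lies in $\mathbb D_0\cap\mathbb R\subseteq\Omega$.

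Suppose that both $r_l,r_k\ge R$. Then $\kappa\le(N-1)^{-2}$ for both paths, so $\varphi''=-\pi\kappa\cos^2\theta/\rho^3=O(N^{-2})$. As $\varphi_l'-\varphi_k'$ vanishes at $t$, this gives $\|\varphi_l'-\varphi_k'\|_\infty=O(1/N)$, with a constant independent of $C_1$. Taking $C_1$ large excludes this case.

Hence paths $l$ and $k$ cross within distance $7|I|$ of $c_I$.

*3) A decomposition of the identity.* Call $\chi\in\mathcal P$ *free on* $I$ if it is $\preceq_I$-comparable with every element of $\mathcal P$. By Proposition 2, the free phases form a chain from $-\pi z$ to $\pi z$, and they remain free on both halves of $I$. Let $\mathcal T(I)$ be the set of cells formed by consecutive free phases.

Each phase that is not free lies between the two boundaries of exactly one cell of $\mathcal T(I)$. Call a cell *occupied* if it contains such a phase, and *empty* otherwise.

Let $\Delta\in\mathcal T(I)$ be occupied, and let $I$ have halves $I',I''$. The *children* of $\Delta$ are the cells of $\mathcal T(I')\cup\mathcal T(I'')$ that lie between its boundaries. Telescoping in (7) gives

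$$\boldsymbol A_\Delta=\boldsymbol O_\Delta+\sum_{\Delta'\text{ child of }\Delta}\boldsymbol A_{\Delta'}. \tag{15}$$

The filters of $\mathcal T(I_0)$ sum to the identity on $I_0$. Starting from these cells, apply (15) recursively to every occupied cell with $|I|>1$. Let $\mathcal C$ be the set of all cells reached, over all roots. Put $\boldsymbol B_\Delta=\boldsymbol O_\Delta$ if $\Delta$ was expanded, and $\boldsymbol B_\Delta=\boldsymbol A_\Delta$ otherwise. Then

$$\sum_{\Delta\in\mathcal C}\boldsymbol B_\Delta=\boldsymbol I_N. \tag{16}$$

*4) Counting the cells.* Each root has at most $L+1$ cells.

Now fix a depth. The subarrays at that depth are disjoint, and their sizes differ by at most a factor of two. A given point is therefore within $7|I|$ of $c_I$ for only $O(1)$ of them. The phases $\pm\pi z$ are comparable with all others. So by Step 2, there are at most $CX$ pairs $(I,\chi)$ at this depth with $\chi$ not free on $I$.

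An occupied cell that contains $i\ge1$ such phases has at most $2(i+1)\le4i$ children. Thus $\mathcal C$ has at most $CL$ cells at the depth of the roots, and at most $CX$ cells at each of the $O(\ln N)$ later depths.

*5) The two estimates.* Let $\boldsymbol v_\Delta$ be the orthogonal projection of $\boldsymbol B_\Delta\boldsymbol e$ onto $V_\Delta(\boldsymbol x)$. By Proposition 3, the sum of $\|\boldsymbol B_\Delta\boldsymbol e\|^2$ over the cells at one depth is at most $12\|\boldsymbol e\|^2$. Applying the Cauchy–Schwarz inequality at each depth gives

$$\sum_{\Delta\in\mathcal C}\|\boldsymbol v_\Delta\|\le C\big(\sqrt L+\sqrt X\ln N\big)\|\boldsymbol e\|\le\sqrt s\,\|\boldsymbol e\|.$$

It remains to bound $\|\boldsymbol B_\Delta\boldsymbol e-\boldsymbol v_\Delta\|$. There are three cases.

- If $|I|=1$, it is zero.
- If $\Delta$ was expanded, it is at most $CN2^{-p}\|\boldsymbol e\|$ by Proposition 4(b).
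- If $\Delta$ is empty, every $\chi\in\mathcal P$ satisfies $\chi\preceq_I\chi_-$ or $\chi_+\preceq_I\chi$. By (14) and Proposition 4(a), $\boldsymbol A_\Delta\boldsymbol h$ is within $CN2^{-p}\|\boldsymbol g\|_1$ of $W_\Delta$. Since $\boldsymbol A_\Delta\boldsymbol x\in V_\Delta(\boldsymbol x)$, the vector $\boldsymbol A_\Delta\boldsymbol e$ is within the same distance of $V_\Delta(\boldsymbol x)$.

There are $O(N^9)$ cells in total. By (16), the approximation error in (9) is at most $CN^{10}2^{-p}(\|\boldsymbol g\|_1+\|\boldsymbol e\|)$. The choice of $p$ completes the proof. ∎

## Appendix E: Proof of Theorem 2

*1) The possible iterates.* One update is specified by a cell, an exponent $i$, and an integer vector in at most $2b$ dimensions of norm at most $13\sqrt b$. There are $O(N^9)$ cells and $O(p)$ permitted exponents. The number of such integer vectors is at most

$$e^{169b}\Big(\sum_{k\in\mathbb Z}e^{-k^2}\Big)^{2b}\le e^{Cb}.$$

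Hence all iterates lie in a set $\mathcal X$ with $\ln|\mathcal X|\le CJb$. This set contains $\boldsymbol 0$ and does not depend on $\boldsymbol F$, $\boldsymbol h$ or $\boldsymbol n$.

*2) Restricted isometry.* We use the standard subspace embedding bound. For either pilot distribution and a fixed complex subspace of dimension $m\ge1$, with probability at least $1-e^{Cm-cT}$,

$$\tfrac12\|\boldsymbol v\|\le\|\boldsymbol\Phi\boldsymbol v\|\le\tfrac32\|\boldsymbol v\| \tag{17}$$

for all $\boldsymbol v$ in the subspace. This is [20, Lemma 5.1], applied to the subspace as a real space of dimension $2m$. The concentration inequality it requires holds for both distributions. For real sign matrices, apply that inequality to the real and imaginary parts separately.

For $\chi_1,\dots,\chi_L\in\mathcal G$, let $Z$ be the span of the vectors with entries $n^ie^{j\chi_l(n)}$, where $0\le i<p$ and $1\le l\le L$. We require (17) on two families of subspaces:

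- all blocks $V_\Delta(\boldsymbol x)$ with $\boldsymbol x\in\mathcal X$;
- all spaces $Z+\operatorname{span}\{\boldsymbol x\}$ with $\boldsymbol x\in\mathcal X$.

Their dimensions, and the logarithm of their number, are at most $CJb$. By (10) and a union bound, (17) holds on all of them with probability at least $1-e^{-cT}$.

Fix such an $\boldsymbol F$. The rest of the proof is deterministic. The coordinate axes are among the blocks, so $\|\boldsymbol\Phi\|\le\frac32\sqrt N$ and $\epsilon_1\|\boldsymbol\Phi\|\le\epsilon/10$.

*3) The residual controls the error.* Let $\bar{\boldsymbol n}=\sqrt{N/T}\,\boldsymbol n$ and $\zeta=\|\bar{\boldsymbol n}\|+\epsilon\|\boldsymbol g\|_1$.

By (6), the function $e^{j(\varphi_l-\tilde\varphi_l)}$ is bounded on $|z|\le3N/2$. Its first $p$ Taylor terms approximate it on $[0,N]$ to within $C(2/3)^p$. Thus some space $Z$ contains a vector $\boldsymbol h_0$ with $\|\boldsymbol h-\boldsymbol h_0\|\le\epsilon_1\|\boldsymbol g\|_1$.

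For $\boldsymbol x\in\mathcal X$, put $\boldsymbol e=\boldsymbol h-\boldsymbol x$ and $\boldsymbol q=\bar{\boldsymbol y}-\boldsymbol\Phi\boldsymbol x=\boldsymbol\Phi\boldsymbol e+\bar{\boldsymbol n}$. Applying (17) to $\boldsymbol h_0-\boldsymbol x$ gives

$$\|\boldsymbol e\|\le\epsilon_1\|\boldsymbol g\|_1+2\Big(\|\boldsymbol q\|+\|\bar{\boldsymbol n}\|+\frac{\epsilon}{10}\|\boldsymbol g\|_1\Big)\le2\|\boldsymbol q\|+2\zeta. \tag{18}$$

This settles the case $\boldsymbol y=\boldsymbol 0$. Otherwise we may assume $\|\bar{\boldsymbol y}\|=1$, because $\mathcal H(L,X)$ and (11) are invariant under scaling. Applying (17) to $\boldsymbol h_0$ gives $1\le2\|\boldsymbol g\|_1+\|\bar{\boldsymbol n}\|$, and hence

$$\epsilon\le2\zeta. \tag{19}$$

*4) No update increases the residual.* Let $\boldsymbol v$ be the vector chosen in the first step of an iteration. Then $\boldsymbol\Phi\boldsymbol v$ is the orthogonal projection of $\boldsymbol q$ onto $\boldsymbol\Phi V_\Delta(\boldsymbol x)$, and it is the longest such projection over all cells.

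The rounding error satisfies $\|\tilde{\boldsymbol v}-\boldsymbol v\|\le\|\boldsymbol v\|/6$. By (17), $\|\boldsymbol\Phi(\tilde{\boldsymbol v}-\boldsymbol v)\|\le\frac12\|\boldsymbol\Phi\boldsymbol v\|$. Therefore

$$\|\boldsymbol q-\boldsymbol\Phi\tilde{\boldsymbol v}\|^2=\|\boldsymbol q\|^2-\|\boldsymbol\Phi\boldsymbol v\|^2+\|\boldsymbol\Phi(\tilde{\boldsymbol v}-\boldsymbol v)\|^2\le\|\boldsymbol q\|^2-\tfrac34\|\boldsymbol\Phi\boldsymbol v\|^2. \tag{20}$$

In particular, $\|\boldsymbol q\|\le1$ throughout.

*5) Geometric decrease.* Suppose that $\|\boldsymbol q\|>4\zeta$. By (18), $\|\boldsymbol e\|\le\frac52\|\boldsymbol q\|$. Apply Theorem 1 at the current iterate. The vectors $\boldsymbol v_\Delta$ satisfy

$$\Big\|\boldsymbol q-\sum_\Delta\boldsymbol\Phi\boldsymbol v_\Delta\Big\|\le\zeta+\tfrac1{10}\|\boldsymbol e\|\le\tfrac12\|\boldsymbol q\|.$$

Take the inner product with $\boldsymbol q$, and use the maximality of $\|\boldsymbol\Phi\boldsymbol v\|$ together with (17) and (9):

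$$\tfrac12\|\boldsymbol q\|^2\le\sum_\Delta|\boldsymbol q^H\boldsymbol\Phi\boldsymbol v_\Delta|\le\|\boldsymbol\Phi\boldsymbol v\|\sum_\Delta\|\boldsymbol\Phi\boldsymbol v_\Delta\|\le\tfrac{15}{4}\sqrt s\,\|\boldsymbol\Phi\boldsymbol v\|\,\|\boldsymbol q\|.$$

Thus $\|\boldsymbol\Phi\boldsymbol v\|\ge2\|\boldsymbol q\|/(15\sqrt s)$.

By (19), $\|\boldsymbol q\|>2\epsilon$, so (17) gives $\|\boldsymbol v\|>\epsilon/(6\sqrt s)$. Also $\|\boldsymbol v\|\le2\|\boldsymbol q\|\le2$. The algorithm therefore does not stop, and by (20) the update multiplies $\|\boldsymbol q\|^2$ by at most $1-1/(75s)$.

If this happens in all $J$ iterations, the final residual has norm at most $e^{-J/(150s)}\le\epsilon\le2\zeta$. Otherwise $\|\boldsymbol q\|\le4\zeta$ at some iteration, and by (20) this remains true until the algorithm ends. In both cases (18) gives $\|\hat{\boldsymbol h}-\boldsymbol h\|\le10\zeta$, which is (11). ∎
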